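# Sharp Posterior Contraction in Hilbert Spaces under One-Point Concavity and Compact Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest mass that a posterior on a separable Hilbert space can place outside a ball, given a one-point bound on its Langevin drift. This removes the Lipschitz, growth and monotonicity assumptions from the posterior contraction rates (PCRs) of Alberola Boloix and Casado Telletxea [1], and gives the optimal constants under strong concavity. We then allow the information operator to be compact, a case left open in [1]. The resulting finite-sample rate contains an effective-dimension term that is absent in linear models, and we prove a matching lower bound for every prior covariance and information operator. For nonlinear inverse problems in white noise we also dispense with the empirical process assumption. A reaction–diffusion equation serves as an example.

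## 1. Introduction

A Bayesian procedure for an unknown function is useful only if its posterior gathers near the truth at the sample size at hand. The classical theory describes this concentration through tests, entropy and prior mass [5]. For Gaussian priors it expresses the rate in terms of small-ball probabilities [19].

Mou et al. [12] proposed a different route, in which the posterior is the stationary law of a Langevin diffusion whose moments are bounded by stochastic calculus. Alberola Boloix and Casado Telletxea [1] carried it over to Hilbert spaces. For a Gaussian reference measure with covariance $Q$, their main result (Theorem 3.1 there) gives the rate
$$
c\sqrt{\frac{\operatorname{tr}Q}{n\mu}}+\frac{B}{n\mu}+\frac{\varepsilon_2}{\mu}+c\sqrt{\frac{\|Q\|_{\rm op}\log(1/\delta)}{n\mu}}. \tag{1}
$$
Here $c$ is an unspecified constant, and $\mu$, $\varepsilon_2$, $B$ come from conditions (C.1)–(C.3) below.

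This theorem has two limitations. To make the diffusion well posed and ergodic, the drift is assumed to be globally Lipschitz and monotone (conditions (A) and (B) of [1]). Moreover, the curvature condition excludes compact information operators, and hence typical inverse problems. The concluding section of [1] asks for rates that reflect the interplay between the sample size and the spectrum of the information.

### 1.1 Contributions and structure of the paper

We address both limitations. After the background in Section 2, we prove the following results.

- Theorem 3.1 gives the exact worst-case posterior tail, at every radius, under a one-point bound on the drift.
- Theorems 3.3 and 3.4 give the two PCRs of [1] without (A) and (B). No coefficient in Theorem 3.3 can be reduced.
- Theorem 3.5 allows any bounded information operator, which need not be invertible or commute with $Q$. Proposition 3.6 gives a matching lower bound.
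- Theorem 4.1 treats nonlinear Gaussian models under a Lipschitz bound and a one-point stability bound. It needs no differentiability and no empirical process assumption.

Appendix A contains the proofs, and Appendix B contains two lemmas on Gaussian measures.

### 1.2 Related work

In finite dimensions, tail bounds under dissipativity appear in [11, Lemma 9] and [12], with unspecified constants. The level set method of Huang, Ji, Liu and Yi [6, Theorem A(b)] gives finite-dimensional exponential estimates of the same kind as Theorem 3.1(ii). The exact extremal tail is, to our knowledge, new even in finite dimensions. Its proof reduces the problem to one-dimensional measures, in the spirit of polar coordinates and of localization [9]. Gamma laws, which are extremal here, also govern the extremal tails of Gaussian quadratic forms [17].

For linear Gaussian inverse problems the posterior is explicit, and its rates are studied in [8, 2, 10]. Finite-sample bounds in terms of an effective dimension are due to Spokoiny and Panov [16], for concave log-likelihoods with a linear stochastic part. Spokoiny [15] reaches nonlinear inverse problems by changing the model through an auxiliary parameter. More recently, Dolera, Favaro and Giordano [4] obtained Sobolev-norm rates for infinite-dimensional exponential families. Our bounds concern the unmodified posterior and do not require a concave log-likelihood.

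Nickl [14] proves contraction and Bernstein–von Mises theorems for reaction–diffusion equations, and our stability condition in that example is a global form of his Condition 2E. The comparison lemma behind Theorem 4.1 uses the Gaussian interpolation of Kahane [7] and Chatterjee [3]. It is a close relative of Mourtada's comparison theorem for the Wills functional [13].

## 2. Background

### 2.1 Bayesian inference and posterior contraction

Let $\mathcal H$ be a separable real Hilbert space, and let $Q$ be an injective, positive, trace-class operator on it. Given an empirical log-likelihood $F_n$ and a prior potential $V$, the posterior is
$$
d\Pi(\theta)\propto e^{nF_n(\theta)-V(\theta)}\,d\mathcal N(0,Q)(\theta),
$$
where the normalizing constant is assumed finite. We write $F$ for the population log-likelihood, $\theta^*$ for the true parameter and $h=\theta-\theta^*$. The truth need not lie in the Cameron–Martin space.

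In Section 3, $F_n$ and $V$ are Fréchet differentiable. Beyond this, that section uses only the displayed inequalities, so it also covers misspecified models and Gibbs posteriors. Its optimality statements are relative to those inequalities.

**Definition 2.1.** For $\delta\in(0,1)$, the posterior *concentrates with rate* $r$ if the event $\{\Pi(\|h\|\ge r)\le\delta\}$ has probability at least $1-\delta$.

### 2.2 Infinite-dimensional Langevin equation

A posterior can be written in many ways as
$$
d\Pi\propto e^{-\Phi}\,d\mathcal N(m,C), \tag{2}
$$
with $\Phi$ Fréchet differentiable and $C$ an injective covariance operator. Each representation has a Langevin equation $d\theta_t=-b(\theta_t)\,dt+\sqrt2\,dW^C_t$, with
$$
b(\theta)=\theta-m+C\nabla\Phi(\theta).
$$
Up to a time change, [1] uses $(m,C)=(0,Q)$. We never solve this equation. Instead, we use the fact that $\operatorname{tr}C-\langle b(\theta),h\rangle$ is the rate at which posterior mass changes along the deterministic flow $h\mapsto e^{tC}h$ (Lemma B.1).

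## 3. Posterior contraction rates (PCRs)

### 3.1 The exact tail under a one-point condition

Fix the data and a representation (2). Let $\tau=\operatorname{tr}C$ and $\kappa\ge\|C\|_{\rm op}$.

**(P)** *(One-point dissipativity).* There is a continuous non-decreasing $\Psi:[0,\infty)\to\mathbb R$ with $\Psi(0)\le0$ and $\lim_{r\to\infty}\Psi(r)>\tau$ such that
$$
\langle b(\theta),h\rangle\ge\Psi(\|h\|)\qquad\forall\theta\in\mathcal H.
$$

Choose $r_0$ with $\Psi(r_0)=\tau$, and define
$$
J(r)=\int_{r_0}^r\frac{\Psi(s)-\tau}{s}\,ds,\qquad
T_a(r)=\frac{\int_r^\infty e^{-J(s)/a}\,ds/s}{\int_0^\infty e^{-J(s)/a}\,ds/s},\qquad
T(r)=\sup_{0<a\le\kappa}T_a(r).
$$

**Theorem 3.1.**

(i) *Under (P), $\Pi(\|h\|\ge r)\le T(r)$ for every $r>0$. If the drift inequality holds only on a ball centered at $\theta^*$, the bound holds for $\Pi$ conditioned on that ball.*

(ii) *If $r\ge r_0$, then $T(r)\le e^{-J(r)/\kappa}$. If also $J(r)\ge\kappa$, then $T(r)=T_\kappa(r)$.*

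(iii) *Let $\kappa\le\tau$, and let $\Psi$ be $C^1$ with $\Psi(0)=\Psi'(0)=0$. For every $r>0$, $T(r)$ equals the supremum of $\Pi(\|h\|\ge r)$ over all spaces $\mathcal H$ and all measures (2) satisfying (P) with $\operatorname{tr}C=\tau$ and $\|C\|_{\rm op}\le\kappa$.*

For $\Psi(r)=Ar^2$ one finds $T_\kappa(r)=\mathbb P(\kappa\chi^2_{\tau/\kappa}\ge Ar^2)$. The extremal far tail is therefore a chi-square tail, whose degrees of freedom equal the effective rank $\tau/\kappa$.

**Corollary 3.2.** *If $\langle b(\theta),h\rangle\ge A\|h\|^2-\beta\|h\|$ for all $\theta$, with $A>0$ and $\beta\ge0$, then*
$$
\Pi\Big(\|h\|\ge\sqrt{\tau/A}+\beta/A+\sqrt{2\kappa\log(1/\delta)/A}\Big)\le\delta .
$$

### 3.2 PCRs under strong and weak concavity

We state the conditions of [1] in the form in which their proof uses them. The quantities $\varepsilon,\varepsilon_1,\varepsilon_2$ may depend on $n$ and $\delta$.

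**(C.1)** *(Strong concavity at $\theta^*$).* $-\langle Q\nabla F(\theta),h\rangle\ge\mu\|h\|^2$ for all $\theta$.

**(C.2)** *(Gradient control).* With probability at least $1-\delta$, $\|Q(\nabla F_n-\nabla F)(\theta)\|\le\varepsilon_1\|h\|+\varepsilon_2$ for all $\theta$.

**(C.3)** *(Prior control).* $-\langle Q\nabla V(\theta),h\rangle\le B\|h\|$ for all $\theta$.

**Theorem 3.3.** *Assume (C.1)–(C.3) with $\varepsilon_1\le\mu$, and put $\mu_n=\mu-\varepsilon_1+1/n$. Then the posterior concentrates with rate*
$$
\sqrt{\frac{\operatorname{tr}Q}{n\mu_n}}+\frac{B+\|\theta^*\|}{n\mu_n}+\frac{\varepsilon_2}{\mu_n}+\sqrt{\frac{2\|Q\|_{\rm op}\log(1/\delta)}{n\mu_n}}. \tag{3}
$$
*The statement becomes false if any of the four terms is multiplied by a constant smaller than one.*

**Remark 1.** The Gaussian example in the proof shows that the term $\|\theta^*\|$ and the loss of $\varepsilon_1$ in the denominators are needed, although (1) omits them. Also, (C.2) is printed in [1] for one ball at a time. We show that under that reading, with the other hypotheses of [1], the rate (3) holds up to a factor $\sqrt{6/5}$.

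For weak concavity, let $\psi$ and $\zeta$ be arbitrary functions.

**(W.1)** *(Weak concavity).* $-\langle Q\nabla F(\theta),h\rangle\ge\psi(\|h\|)$ for all $\theta$.

**(W.2)** *(Gradient control).* With probability at least $1-\delta$, $\|Q(\nabla F_n-\nabla F)(\theta)\|\le\varepsilon\zeta(\|h\|)$ for all $\theta$.

**Theorem 3.4.** *Assume (W.1), (W.2) and (C.3). If $z>0$ satisfies*
$$
\psi(r)\ge\varepsilon r\zeta(r)+\frac{B+\|\theta^*\|}{n}\,r+\frac{\operatorname{tr}Q+\|Q\|_{\rm op}\log(1/\delta)}{n}\qquad\forall r\ge z,
$$
*then the posterior concentrates with rate $ez$.*

Besides (A) and (B), this removes the convexity conditions and differential inequalities of [1, Theorem 3.2]. The factor $e$ also arises in the Markov step of the proof given there.

### 3.3 PCRs under compact information

Condition (C.1) is very restrictive in infinite dimensions. If $Qe_k=q_ke_k$ with $\|e_k\|=1$, integrating it along $e_k$ gives $F(\theta^*+re_k)\le F(\theta^*)-\mu r^2/(2q_k)$. Since $q_k\to0$, the function $F$ cannot even be continuous at $\theta^*$. We therefore change both the preconditioner and the norm.

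Let $H$ be any bounded positive semidefinite operator, and write $\|v\|_H=\|H^{1/2}v\|$. Define
$$
\Sigma=Q^{1/2}(I+nQ^{1/2}HQ^{1/2})^{-1}Q^{1/2},\qquad m=n\Sigma H\theta^*,
$$
$$
d=\operatorname{tr}(nH\Sigma),\qquad \sigma^2=\|n\Sigma H\Sigma\|_{\rm op}\le\|\Sigma\|_{\rm op}.
$$
Formally $\Sigma=(Q^{-1}+nH)^{-1}$, and $d$ is the effective dimension. By Gaussian conjugacy, the measure $\gamma=\mathcal N(m,\Sigma)$ satisfies
$$
d\gamma\propto e^{-n\|h\|_H^2/2}\,d\mathcal N(0,Q). \tag{4}
$$
Given $\rho\in[0,1)$, put $\omega=\rho^2/(1-\rho^2)$ and introduce the equivalent Hilbert norm
$$
\|v\|_\star^2=\|v\|^2+\omega\sigma^2n\|v\|_H^2 .
$$

**(D.1)** *(One-point curvature).* $|\langle\nabla F(\theta)+Hh,v\rangle|\le\rho\|h\|_H\|v\|_H$ for all $\theta,v$.

**(D.2)** *(Gradient control).* With probability at least $1-\delta$, $\|n\Sigma(\nabla F_n-\nabla F)(\theta)\|_\star\le\varepsilon_1\|h\|_\star+\varepsilon_2$ for all $\theta$.

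**(D.3)** *(Prior control).* $-\langle\Sigma\nabla V(\theta),h\rangle_\star\le B\|h\|_\star$ for all $\theta$.

**Theorem 3.5.** *Assume (D.1)–(D.3) and $A:=(1-\rho)/2-\varepsilon_1>0$. Then the posterior concentrates in $\|\cdot\|_\star$, and hence in $\|\cdot\|$, with rate*
$$
\sqrt{\frac{\operatorname{tr}\Sigma+\omega\sigma^2d}{A}}+\frac{\|m-\theta^*\|_\star+B+\varepsilon_2}{A}+\sqrt{\frac{2(1+\omega)\|\Sigma\|_{\rm op}\log(1/\delta)}{A}}. \tag{5}
$$

**Remark 2.** Condition (D.1) is not a smallness assumption. Suppose that for some bounded $H_0\succeq0$ and any $0<\mu\le L$,
$$
-\langle\nabla F(\theta),h\rangle\ge\mu\|h\|_{H_0}^2,\qquad|\langle\nabla F(\theta),v\rangle|\le L\|h\|_{H_0}\|v\|_{H_0}.
$$
Then (D.1) holds with $H=(L^2/\mu)H_0$ and $\rho^2=1-\mu^2/L^2$. To see this, write $-\nabla F(\theta)=H_0^{1/2}z$ with $\|z\|\le L\|h\|_{H_0}$ and expand $\|z-(L^2/\mu)H_0^{1/2}h\|^2$. This is Zarantonello's classical argument for monotone operators.

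**Remark 3.** In exponential families, $\nabla F_n-\nabla F$ is centered and does not depend on $\theta$. If its covariance is at most $H/n$, then $n\Sigma H\Sigma\preceq\Sigma$ and Chebyshev's inequality give (D.2) with $\varepsilon_1=0$ and $\varepsilon_2^2=(\operatorname{tr}\Sigma+\omega\sigma^2d)/\delta$.

One might expect that replacing $Q/(n\mu)$ by $\Sigma$ in (1) would give the right rate. The next result shows that the additional term $\sigma^2d$ is unavoidable.

**Proposition 3.6.** *For every $Q,H,n$ and $\rho\in[0,1)$, there is a $C^1$ function $F$ satisfying (D.1) with $\theta^*=0$ and with the following property. If $F_n=F$, $V=0$ and $\Pi(\|h\|\ge r)\le\delta\le1/50$, then*
$$
r\ge c\Big(\sqrt{\operatorname{tr}\Sigma}+\rho\sigma\sqrt d+\sqrt{\|\Sigma\|_{\rm op}\log(1/\delta)}\Big),
$$
*where $c>0$ is universal.*

In this example $m=0$ and $B=\varepsilon_1=\varepsilon_2=0$, so (5) is attained up to a factor $O(1/(1-\rho))$. The additional term can dominate. For $Q=\operatorname{diag}(1,1/k,\dots,1/k)$ on $\mathbb R^{k+1}$ and $nH=Q^{-1}$, we have $\operatorname{tr}\Sigma=1$ but $\sigma^2d=(k+1)/8$.

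## 4. Example: Nonlinear Gaussian model

Let $G:\mathcal H\to\mathcal Y$ take values in a separable Hilbert space, and let $\xi$ be white noise on $\mathcal Y$. We observe $\bar X_n=G(\theta^*)+n^{-1/2}\xi$ and take $V=0$. Up to a term free of $\theta$,
$$
nF_n(\theta)=\sqrt n\,\langle\xi,G(\theta)-G(\theta^*)\rangle-\tfrac n2\|G(\theta)-G(\theta^*)\|_{\mathcal Y}^2,
$$
where we use a jointly measurable version. In this model a separate comparison argument makes gradient control unnecessary. Keep $H,\Sigma,m,d,\gamma$ from Section 3.3.

**(G.1)** *(Lipschitz bound).* $\|G(\theta)-G(\theta')\|_{\mathcal Y}\le\|\theta-\theta'\|_H$ for all $\theta,\theta'$.

**(G.2)** *(One-point stability).* For some $\ell\in(0,1]$, $\|G(\theta)-G(\theta^*)\|_{\mathcal Y}\ge\ell\|h\|_H$ for all $\theta$.

**Theorem 4.1.** *Assume (G.1) and (G.2), and put $D=d+n\|m-\theta^*\|_H^2$. For every Borel set $S\subset\mathcal H$,*
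$$
\mathbb E\,\Pi(S)\le e^{3D/(2\ell^2)}\,\gamma(S)^{\ell^2/12}. \tag{6}
$$
*In particular, for all $n$ and $\delta$ the posterior concentrates with rate*
$$
\|m-\theta^*\|+\sqrt{\operatorname{tr}\Sigma}+\frac6{\ell^2}\sqrt{\|\Sigma\|_{\rm op}D}+\frac7\ell\sqrt{\|\Sigma\|_{\rm op}\log(1/\delta)}. \tag{7}
$$

Nonlinear evolution equations are among the models that [1] lists as out of reach. Let $\mathcal H=L^2(\mathbb T^p)$ and $\mathcal Y=L^2([0,1]\times\mathbb T^p)$, with $p\ge1$. Let $G(\theta)$ be the mild solution of
$$
\partial_tu=\Delta u+f(u),\qquad u(0)=\theta,
$$
where $f:\mathbb R\to\mathbb R$ is Lipschitz. Denote by $(e_k)_{k\ge1}$ the real trigonometric basis, ordered by increasing frequency, and put $\theta_k^*=\langle\theta^*,e_k\rangle$.

**Corollary 4.2.** *Conditions (G.1) and (G.2) hold for every $\theta^*$, with $He_k=H_ke_k$ and $H_k\asymp k^{-2/p}$. Hence (7) holds for every prior $\mathcal N(0,Q)$. If $Qe_k=q_ke_k$, then for fixed $\delta$ and $\alpha,\alpha_0>0$:*

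(a) *if $q_k=k^{-1-2\alpha/p}$ and $\sum_kk^{2\alpha_0/p}(\theta^*_k)^2\le1$, the rate is $O\big(n^{-\min(\alpha,\alpha_0)/(2\alpha+2+p)}\big)$;*

(b) *if $q_k=\exp(-\alpha k^{1/p})$ and $\sum_k(\theta_k^*)^2/q_k\le1$, the rate is $O\big(n^{-1/2}(\log n)^{1+p/2}\big)$.*

*The rate in (b), and the rate in (a) when $\alpha=\alpha_0$, are minimax over the respective balls.*

By comparison, [14] works with random design, smooth compactly supported $f$, $p\le3$ and rescaled priors. In (b), the small-ball exponent that drives the bounds of [19] has order $(\log n)^{p+1}$. Theorem 4.1 replaces it by $D=O((\log n)^p)$, which is why no logarithm is lost.

## 5. Conclusions and future work

A one-point inequality for the drift is enough for posterior contraction, and the best tail bound it implies can be computed exactly. With a suitable preconditioner and norm, the same principle gives sharp rates under compact information. Conditions (D.1) and (G.1)–(G.2) compare the model from both sides with a single quadratic form. They do not cover problems where only a logarithmic stability estimate is available, such as the Calderón problem. We have also not addressed the Laplace approximation of [1].

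## References

[1] E. Alberola Boloix and I. Casado Telletxea. SPDE methods for nonparametric Bayesian posterior contraction and Laplace approximation. arXiv preprint, March 2026.

[2] S. Agapiou, S. Larsson and A. M. Stuart. Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. *Stochastic Process. Appl.* 123 (2013).

[3] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[4] E. Dolera, S. Favaro and M. Giordano. Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.

[5] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28 (2000).

[6] W. Huang, M. Ji, Z. Liu and Y. Yi. Integral identity and measure estimates for stationary Fokker–Planck equations. *Ann. Probab.* 43 (2015).

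[7] J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.* 55 (1986).

[8] B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39 (2011).

[9] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4 (1993).

[10] P. Mathé. Bayesian inverse problems with non-commuting operators. arXiv:1801.09540.

[11] W. Mou, N. Flammarion, M. J. Wainwright and P. L. Bartlett. An efficient sampling algorithm for non-smooth composite potentials. arXiv:1910.00551.

[12] W. Mou, N. Ho, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. A diffusion process perspective on posterior contraction rates for parameters. *SIAM J. Math. Data Sci.* 6 (2024).

[13] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

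[14] R. Nickl. Bernstein–von Mises theorems for time evolution equations. arXiv:2407.14781.

[15] V. Spokoiny. Bayesian inference for nonlinear inverse problems. arXiv:1912.12694.

[16] V. Spokoiny and M. Panov. Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem. arXiv:1910.06028.

[17] G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126 (2003).

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[19] A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36 (2008).

## Appendix A: Proofs

### Proof of Theorem 3.1

Translate so that $\theta^*=0$. Let $\varphi_t=e^{tC}$, and let $w_t$ be the weight from Lemma B.1.

**(i)** Since $C$ is injective, for $h\ne0$ the map $t\mapsto\|\varphi_th\|$ increases strictly and continuously from $0$ to $\infty$. Every nonzero orbit therefore spends exactly one unit of time in the set
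$$
E=\{h:\|h\|\le r<\|\varphi_1h\|\}.
$$
Also $\Pi(\{0\})=0$. Tonelli's theorem and Lemma B.1 give, for every Borel set $S$,
$$
\Pi(S)=\int_{\mathbb R}\int 1_S(h)1_E(\varphi_{-t}h)\,d\Pi(h)\,dt=\int_E\int_{\mathbb R}1_S(\varphi_th)\,w_t(h)\,dt\,d\Pi(h). \tag{8}
$$

Fix $h\in E$. Let $t_0$ be the time at which $g=\varphi_{t_0}h$ has norm $r$, and set $a=\langle Cg,g\rangle/r^2\in(0,\kappa]$. In an eigenbasis of $C$, with eigenvalues $c_k$, Jensen's inequality gives
$$
\|\varphi_sg\|^2=\sum_ke^{2sc_k}g_k^2\ge r^2e^{2as}
$$
for both positive and negative $s$. By (P) and the monotonicity of $\Psi$,
$$
\partial_s\log w_{t_0+s}(h)\le\tau-\Psi(re^{as})=-\partial_sJ(re^{as})/a .
$$
Thus $s\mapsto w_{t_0+s}(h)\,e^{J(re^{as})/a}$ is non-increasing. Comparing it with its value at $s=0$, we obtain a constant $M\in(0,\infty)$ such that
$$
I_+:=\int_{t_0}^\infty w_t(h)\,dt\le M\,T_a(r),\qquad I_-:=\int_{-\infty}^{t_0}w_t(h)\,dt\ge M\,(1-T_a(r)).
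$$
Hence $I_+\le T_a(r)(I_++I_-)\le T(r)(I_++I_-)$. Integrating over $E$ and using (8) proves the bound.

For the local statement we may assume that $r$ is smaller than the radius of the ball. The same argument applies with $I_+$ cut off at the time the orbit leaves the ball.

**(ii)** The function $j(u)=J(r_0e^u)$ is convex and nonnegative, vanishes at $0$, and grows at least linearly at both ends. Let $\mathbb E_a$ denote expectation under the density proportional to $e^{-j/a}$. Then $T_a(r)$ is the probability that $u\ge u_r:=\log(r/r_0)$.

For $r\ge r_0$ and $u\ge0$, convexity gives $j(u_r+u)\ge j(u_r)+j(u)$. Therefore $T_a(r)\le e^{-J(r)/a}\le e^{-J(r)/\kappa}$.

Convexity also gives $j(u)\le uj'(u)$, and integration by parts yields the standard bound $\mathbb E_aj\le\mathbb E_a[uj'(u)]=a$. Consequently
$$
\partial_a\log T_a(r)=a^{-2}\big(\mathbb E_a[\,j\mid u\ge u_r]-\mathbb E_aj\big)\ge a^{-2}(J(r)-a).
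$$
This is nonnegative for all $a\le\kappa$ when $J(r)\ge\kappa$.

**(iii)** Fix $a\in(0,\kappa]$. On a suitable $\mathbb R^k$, choose $C=\operatorname{diag}(c_1,\dots,c_k)$ with $c_1=a$, $0<c_i\le\kappa$ and trace $\tau$. For $N,\eta>0$ define
$$
U_0(h)=\int_{-\infty}^0\Psi(\|\varphi_th\|)\,dt,\qquad U(h)=U_0(h)+N^2\sum_{i\ge2}\frac{h_i^2}{(h_1^2+\eta)^{c_i/a}} .
$$
The function $\Psi(\|\cdot\|)$ is $C^1$ and vanishes at $0$, and $\varphi_t$ decays exponentially as $t\to-\infty$. Hence $U_0$ is $C^1$, and its derivative along the flow is $\Psi(\|h\|)$. The derivative of the $i$-th summand along the flow equals that summand times $2c_i\eta/(h_1^2+\eta)\ge0$.

The measure $d\Pi\propto e^{-U}dh$ has the form (2) with $b=C\nabla U$, so it satisfies (P). Substitute $h_i=N^{-1}(h_1^2+\eta)^{c_i/(2a)}z_i$ for $i\ge2$. The density of $(h_1,z)$ is then proportional to
$$
(h_1^2+\eta)^{(\tau-a)/(2a)}e^{-\|z\|^2-U_0(h)},\qquad\text{where}\quad U_0(h)\ge U_0(h_1e_1)=\frac1a\int_0^{|h_1|}\frac{\Psi(s)}s\,ds .
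$$
Since $\lim\Psi>\tau$, this gives an integrable majorant, uniformly in $N$ and $\eta\le1$. Let $N\to\infty$ and then $\eta\to0$. By dominated convergence, the law of $|h_1|$ tends in total variation to the law with density proportional to $s^{-1}e^{-J(s)/a}$.

As $\|h\|\ge|h_1|$, the supremum in (iii) is at least $T_a(r)$ for every $a\le\kappa$. Part (i) gives the reverse inequality. ∎

### Proof of Corollary 3.2

Take $\Psi(r)=\inf_{s\ge r}(As^2-\beta s)$. Factor $As^2-\beta s-\tau=A(s-r_0)(s+r_1)$, where $r_1>0$ and $\beta/A\le r_0\le\beta/A+\sqrt{\tau/A}$. For $s\ge r_0$ we have $(\Psi(s)-\tau)/s\ge A(s-r_0)$. Hence $J(r)\ge A(r-r_0)^2/2$ for $r\ge r_0$, and Theorem 3.1(i)–(ii) applies. ∎

### Proof of Theorem 3.3

Use $(m,C)=(0,Q)$, so that $b=\theta+Q\nabla V-nQ\nabla F_n$. Note that $\langle\theta,h\rangle\ge\|h\|^2-\|\theta^*\|\|h\|$. On the event in (C.2), Corollary 3.2 therefore applies with $A=n\mu_n$ and $\beta=B+\|\theta^*\|+n\varepsilon_2$. This gives (3).

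For optimality, take $Q=I$ on $\mathbb R^k$, $\theta^*=-\|\theta^*\|e_1$, $V(\theta)=-B\theta_1$, and
$$
F=-\tfrac\mu2\|h\|^2,\qquad F_n=F+\tfrac{\varepsilon_1}2\|h\|^2+\varepsilon_2h_1 .
$$
The assumptions hold, and $h\sim\mathcal N(\beta e_1/A,\,I/A)$ under the posterior. The separate limits $k\to\infty$, $B+\|\theta^*\|\to\infty$, $\varepsilon_2\to\infty$ and $\delta\to0$ show that each coefficient is optimal.

Finally, we prove the last claim of Remark 1, where $b$ is monotone and $\varepsilon_1\le\mu/6$. Put $A_0=1+n\mu$, and let $R$ solve
$$
R=\sqrt{\tau/A_0}+(\beta+n\varepsilon_1R)/A_0+\sqrt{2\kappa\log(1/\delta)/A_0}.
$$
Then $R$ is at most $\sqrt{A_0/A}\le\sqrt{6/5}$ times (3). Work on the event that the gradient error is at most $\varepsilon_1R+\varepsilon_2$ on the ball of radius $R$. The proof of Corollary 3.2 gives a function $\Psi$ valid on that ball, with $\Psi(R)>\tau$ and $J(R)\ge\kappa\log(1/\delta)$. Monotonicity of $b$ gives $\langle b,h\rangle\ge\Psi(R)$ outside the ball. Apply Theorem 3.1 to $r\mapsto\Psi(\min(r,R))$. ∎

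### Proof of Theorem 3.4

Use the same drift, with $\kappa=\|Q\|_{\rm op}$. On the event in (W.2), we have $\langle b,h\rangle\ge\tau+\kappa\log(1/\delta)$ whenever $\|h\|\ge z$. This region is invariant under the forward flow centered at $\theta^*$, so $w_{1/\kappa}\le\delta$ on it. Since $\|\varphi_{1/\kappa}h\|\le e\|h\|$, Lemma B.1 gives
$$
\Pi(\|h\|\ge ez)=\int1_{\{\|\varphi_{1/\kappa}h\|\ge ez\}}\,w_{1/\kappa}(h)\,d\Pi\le\delta. \qquad∎
$$

### Proof of Theorem 3.5

In the remaining proofs we write
$$
y=(nH)^{1/2}h,\qquad K=(nH)^{1/2}\Sigma(nH)^{1/2}.
$$
With $M=(nH)^{1/2}Q^{1/2}$ we have $K=M(I+M^*M)^{-1}M^*$, so $0\preceq K\preceq I$. Also $\operatorname{tr}K=d$ and $\sigma=\|\Sigma(nH)^{1/2}\|_{\rm op}$.

By (4), $d\Pi\propto e^{-\Phi}d\gamma$ with $\Phi=V-nF_n-\|y\|^2/2$. Equip $\mathcal H$ with $\langle\cdot,\cdot\rangle_\star=\langle W\cdot,\cdot\rangle$, where $W=I+\omega\sigma^2nH$. In this inner product, gradients are $W^{-1}\nabla$ and the covariance operator of $\gamma$ is $\Sigma W$. Its trace and operator norm are
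$$
\tau=\operatorname{tr}\Sigma+\omega\sigma^2d,\qquad\|\Sigma^{1/2}W\Sigma^{1/2}\|_{\rm op}\le\|\Sigma\|_{\rm op}+\omega\sigma^2\le(1+\omega)\|\Sigma\|_{\rm op}.
$$
The drift is
$$
b=\theta-m+\Sigma\nabla\Phi=h+(\theta^*-m)-u-n\Sigma(\nabla F_n-\nabla F)+\Sigma\nabla V,
$$
where $u=n\Sigma(\nabla F+Hh)$.

By (D.1) and the Riesz representation theorem, $n(\nabla F+Hh)=(nH)^{1/2}z$ for some $z$ with $\|z\|\le\rho\|y\|$. Hence $\|u\|\le\rho\sigma\|y\|$ and $\|(nH)^{1/2}u\|=\|Kz\|\le\rho\|y\|$. Young's inequality gives
$$
\rho\sigma\|y\|\|h\|\le\tfrac{1+\rho}2\|h\|^2+\tfrac{1-\rho}2\,\omega\sigma^2\|y\|^2,
$$
and therefore
$$
\langle u,h\rangle_\star\le\rho\sigma\|y\|\|h\|+\rho\,\omega\sigma^2\|y\|^2\le\tfrac{1+\rho}2\|h\|_\star^2 .
$$
On the event in (D.2), using (D.3), we conclude that
$$
\langle b,h\rangle_\star\ge A\|h\|_\star^2-\big(\|m-\theta^*\|_\star+B+\varepsilon_2\big)\|h\|_\star .
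$$
Corollary 3.2, applied in the norm $\|\cdot\|_\star$, gives (5). ∎

### Proof of Proposition 3.6

We construct $F$ such that
$$
\Pi\ge\tfrac12\mathcal N(u,\Sigma)\quad\text{as measures, for some }u\text{ with }\|u\|=\rho\sigma\sqrt d/14. \tag{9}
$$
If $d=0$, then $H=0$ and $F=0$ works. Otherwise let $R=\sqrt d/2$. The compact operator $\Sigma(nH)^{1/2}$ attains its norm, so there is $g$ with $\|g\|=\rho R/7$ such that $u=\Sigma(nH)^{1/2}g$ has norm $\sigma\|g\|$.

Let $\chi(s)=3s^2-2s^3$ on $[0,1]$ and $\chi(s)=1$ for $s>1$. Define
$$
\phi_0(y)=\langle g,y\rangle-\|g\|R,\qquad\phi(y)=\chi(\|y\|/R)\,\phi_0(y),\qquad nF=-\tfrac12\|y\|^2+\phi(y).
$$
For $s=\|y\|/R\le1$,
$$
\|\nabla\phi(y)\|\le\|g\|\big(\chi(s)+(1+s)\chi'(s)\big)=\|g\|\,s\,(6+3s-8s^2)\le\rho\|y\|.
$$
For $s>1$ we have $\|\nabla\phi(y)\|=\|g\|\le\rho\|y\|$. Thus (D.1) holds.

By (4), $d\Pi\propto e^{\phi}\,d\gamma\propto e^{\phi-\phi_0}\,d\mathcal N(u,\Sigma)$. The function $\phi-\phi_0$ takes values in $[0,R^2/2]$ and vanishes for $\|y\|\ge R$. Hence
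$$
\int e^{\phi-\phi_0}d\mathcal N(u,\Sigma)\le1+e^{R^2}\!\int e^{-\|y\|^2/2}d\mathcal N(u,\Sigma)\le1+e^{R^2}\det(I+K)^{-1/2}\le1+e^{R^2-d/4}=2,
$$
where we used $\log(1+x)\ge x/2$ on $[0,1]$. Since $e^{\phi-\phi_0}\ge1$, this proves (9).

Let $Z\sim\mathcal N(0,\Sigma)$. By (9) and the symmetry of $Z$,
$$
\Pi(\|h\|^2\ge\|u\|^2+t^2)\ge\tfrac14\,\mathbb P(\|Z\|\ge t)\qquad\forall t\ge0.
$$
As $\mathbb E\|Z\|^4\le3(\operatorname{tr}\Sigma)^2$, the Paley–Zygmund inequality makes the right side at least $1/48$ when $t^2=\operatorname{tr}\Sigma/2$. So $r^2\ge\|u\|^2+\operatorname{tr}\Sigma/2$.

Taking $t=r$ and projecting on the top eigenvector of $\Sigma$ gives $\mathbb P(|\mathcal N(0,\|\Sigma\|_{\rm op})|\ge r)\le4\delta$. Hence $r^2\ge c'\|\Sigma\|_{\rm op}\log(1/\delta)$ for a universal $c'>0$. The two bounds give the claim. ∎

### Proof of Theorem 4.1

Write $\pi=\mathcal N(0,Q)$, $X_\theta=\sqrt n\langle\xi,G(\theta)-G(\theta^*)\rangle$ and $v_\theta=\mathbb EX_\theta^2$. Then $\ell^2\|y\|^2\le v_\theta\le\|y\|^2$. Put
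$$
N=\int_Se^{X_\theta-v_\theta/2}d\pi,\qquad Z=\int e^{X_\theta-v_\theta/2}d\pi,\qquad z_i=\int e^{-i\|y\|^2/2}d\pi\quad(i=1,2),
$$
so that $\Pi(S)=N/Z$. Under $\gamma$ we have $y\sim\mathcal N(\bar y,K)$ with $\bar y=(nH)^{1/2}(m-\theta^*)$. In particular $\int\|y\|^2d\gamma=D$.

*The denominator.* The Cauchy–Schwarz inequality gives $z_2^2\le Z\int e^{-X_\theta+v_\theta/2-2\|y\|^2}d\pi$. The last integral has expectation $\int e^{v_\theta-2\|y\|^2}d\pi\le z_2$. By Jensen's inequality, $z_2/z_1=\int e^{-\|y\|^2/2}d\gamma\ge e^{-D/2}$. Hence
$$
\mathbb EZ^{-1}\le z_2^{-1}\le z_1^{-1}e^{D/2}. \tag{10}
$$

*The numerator.* Take coordinates in an orthonormal eigenbasis of $K$, with eigenvalues $k_j\in[0,1]$. Let $\lambda=\sqrt{2-\ell^2}\ge1$ and $Y_\theta=\lambda\sum_j\eta_jy_j$, with independent standard normal $\eta_j$. By (G.1), the increments of $Y$ dominate those of $X$ in variance.

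Let $d\nu=1_Se^{-\ell^2\|y\|^2/4}d\pi$. By (G.2), $N\le\int e^{X_\theta-v_\theta/4}d\nu$. Apply Lemma B.2, note that $(\lambda^2+\ell^2)/4=1/2$, and then use Hölder's inequality with $1/s=1-\ell^2/4$:
$$
\mathbb E\sqrt N\le\sqrt{z_1}\;\mathbb E\Big(\int_Se^{Y_\theta}d\gamma\Big)^{1/2}\le\sqrt{z_1}\,\gamma(S)^{\ell^2/8}\,\mathbb E\Big(\int e^{sY_\theta}d\gamma\Big)^{1/(2s)} .
$$
Put $t_j=s\lambda^2k_j/2$, so that $t_j\le(1-\ell^2/4)k_j$. Gaussian integration for the partial sums of $Y$, together with Fatou's lemma, bounds the last expectation by
$$
\mathbb E\exp\sum_j\Big(\frac\lambda2\bar y_j\eta_j+\frac{t_j}2\eta_j^2\Big)=\prod_j(1-t_j)^{-1/2}\exp\Big(\frac{\lambda^2\bar y_j^2}{8(1-t_j)}\Big)\le e^{2D/\ell^2}.
$$
Here we used $1-t_j\ge\ell^2/4$ and $-\log(1-t)\le t/(1-t)$.

*Conclusion.* Since $\Pi(S)\le\Pi(S)^{1/3}$, Hölder's inequality and (10) give
$$
\mathbb E\,\Pi(S)\le\big(\mathbb E\sqrt N\big)^{2/3}\big(\mathbb EZ^{-1}\big)^{1/3}\le\gamma(S)^{\ell^2/12}\,e^{4D/(3\ell^2)+D/6},
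$$
which implies (6).

Now take $S=\{\|\theta-m\|\ge\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|_{\rm op}x}\}$ with $x=18D/\ell^4+24\log(1/\delta)/\ell^2$. Corollary 3.2, with $\Phi=0$ and center $m$, gives $\gamma(S)\le e^{-x}$. Thus $\mathbb E\,\Pi(S)\le\delta^2$, and Markov's inequality yields (7). ∎

### Proof of Corollary 4.2

*The assumptions.* Let $\Lambda$ be the Lipschitz constant of $f$. Picard iteration gives a unique mild solution in $C([0,1];L^2)$. Put $G_0\theta=(e^{t\Delta}\theta)_{t\in[0,1]}$, $w=G(\theta)-G(\theta')$ and $w_0=G_0(\theta-\theta')$. Duhamel's formula gives
$$
\|w(t)-w_0(t)\|\le\Lambda\int_0^t\|w(s)\|\,ds .
$$
Hence $\|w_0\|_{\mathcal Y}\le(1+\Lambda)\|w\|_{\mathcal Y}$. Gronwall's lemma gives
$$
\|w(t)\|\le\|w_0(t)\|+\Lambda\int_0^te^{\Lambda(t-s)}\|w_0(s)\|\,ds,
$$
so $\|w\|_{\mathcal Y}\le e^\Lambda\|w_0\|_{\mathcal Y}$ by Young's convolution inequality.

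Thus (G.1) and (G.2) hold with $H=e^{2\Lambda}G_0^*G_0$ and $\ell=e^{-\Lambda}/(1+\Lambda)$. If $-\Delta e_k=\lambda_ke_k$, then $H_k=e^{2\Lambda}\int_0^1e^{-2t\lambda_k}dt\asymp k^{-2/p}$.

*Upper bounds.* Let $N=n^{p/(2\alpha+2+p)}$ in (a) and $N=(\alpha^{-1}\log n)^p$ in (b). In both cases $\sup_{k>N}q_k\lesssim N^{2/p}/n$ and $\sum_{k>N}q_k\lesssim N^{1+2/p}/n$. The eigenvalues of $\Sigma$ satisfy $\Sigma_k\le\min\{q_k,1/(nH_k)\}$. Splitting at $N$ gives
$$
\|\Sigma\|_{\rm op}\lesssim N^{2/p}/n,\qquad d\lesssim N,\qquad\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\,d\lesssim N^{1+2/p}/n .
$$
The remaining contribution to the square of (7) is, up to a constant,
$$
\|m-\theta^*\|^2+n\|\Sigma\|_{\rm op}\|m-\theta^*\|_H^2=\sum_k\frac{1+n\|\Sigma\|_{\rm op}H_k}{(1+nq_kH_k)^2}\,(\theta_k^*)^2 .
$$
In (a) we may assume $\alpha_0\le\alpha$. Since $nq_kH_k\asymp(N/k)^{1+(2\alpha+2)/p}$, the fraction is $\lesssim(k/N)^{2\alpha_0/p}$, and the sum is $\lesssim N^{-2\alpha_0/p}$. In (b) the fraction is at most $2\|\Sigma\|_{\rm op}/q_k$, so the sum is at most $2\|\Sigma\|_{\rm op}$. Both rates follow.

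*Lower bounds.* Consider the hypercube of parameters $\sum_{M<k\le2M}\pm c\,(nH_k)^{-1/2}e_k$ with $M=\lfloor2^{-p-1}N\rfloor$. For small $c$ and large $n$ it lies in the relevant ball. Indeed, the defining sum is $\lesssim c^2$ in (a) with $\alpha=\alpha_0$, and $\lesssim M^{1+2/p}/\sqrt n$ in (b).

By (G.1), neighboring vertices have Kullback–Leibler divergence at most $2c^2$. By Assouad's lemma [18, Theorem 2.12], every estimator therefore has, at some vertex, an expected number of sign errors of order $M$. That number is at most $M$, so it is of order $M$ with probability bounded away from zero. On that event the squared error is $\gtrsim M^{1+2/p}/n\asymp N^{1+2/p}/n$, which matches the upper bounds. ∎

## Appendix B: Technical results about Gaussian measures

The first lemma is a special case of the classical change of variables formula for Gaussian measures.

**Lemma B.1.** *For $\Pi$ as in (2), $\tau=\operatorname{tr}C$ and $\varphi_t=e^{tC}$, define*
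$$
w_t(h)=\exp\Big(t\tau-\int_0^t\langle\varphi_sh-m,\varphi_sh\rangle\,ds+\Phi(h)-\Phi(\varphi_th)\Big).
$$
*Then $\partial_t\log w_t(h)=\tau-\langle b(\varphi_th),\varphi_th\rangle$. Moreover, $\int f\,d\Pi=\int f(\varphi_th)\,w_t(h)\,d\Pi(h)$ for every Borel $f\ge0$ and $t\in\mathbb R$.*

*Proof.* The first claim is the chain rule. For the second it suffices to treat $\Phi=0$, since we may then replace $f$ by $fe^{-\Phi}$.

Let $P_k$ project onto the first $k$ eigenvectors of $C$. Changing variables in those coordinates gives
$$
\int f\,d\mathcal N(m,C)=\int f(e^{tP_kC}h)\exp\Big(t\operatorname{tr}(P_kC)-\int_0^t\langle\varphi_sh-m,P_k\varphi_sh\rangle\,ds\Big)\,d\mathcal N(m,C)(h).
$$
Suppose $f$ is bounded and continuous with bounded support. The integrands then vanish outside a fixed ball and are bounded uniformly in $k$. Dominated convergence as $k\to\infty$ proves the identity for such $f$. These functions determine Borel measures that are finite on bounded sets, so the identity holds in general. ∎

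**Lemma B.2.** *Let $X$ and $Y$ be jointly measurable centered Gaussian processes indexed by $\mathcal H$, with $\mathbb E(X_\theta-X_{\theta'})^2\le\mathbb E(Y_\theta-Y_{\theta'})^2$ for all $\theta,\theta'$. For every finite Borel measure $\nu$,*
$$
\mathbb E\Big(\int e^{X_\theta-\frac14\mathbb EX_\theta^2}\,d\nu\Big)^{1/2}\le\mathbb E\Big(\int e^{Y_\theta-\frac14\mathbb EY_\theta^2}\,d\nu\Big)^{1/2}.
$$

*Proof.* First let $\nu$ have finitely many atoms, with masses $\nu_i$, and take $X$ and $Y$ independent. Put $f(x)=(\sum_i\nu_ie^{x_i})^{1/2}$ and $p_i=\nu_ie^{x_i}/f(x)^2$. Then
$$
\partial_if=\tfrac12fp_i,\qquad\partial_{ij}f=\tfrac12fp_i1_{\{i=j\}}-\tfrac14fp_ip_j .
$$
Set $\Gamma=\operatorname{Cov}X-\operatorname{Cov}Y$ and
$$
x_i(t)=\sqrt t\,X_i+\sqrt{1-t}\,Y_i-\tfrac14\big(t\,\mathbb EX_i^2+(1-t)\,\mathbb EY_i^2\big).
$$
For $0<t<1$, Gaussian integration by parts gives
$$
\frac d{dt}\mathbb Ef(x(t))=\frac12\sum_{i,j}\Gamma_{ij}\,\mathbb E\partial_{ij}f-\frac14\sum_i\Gamma_{ii}\,\mathbb E\partial_if=\frac1{16}\,\mathbb E\Big[f\sum_{i,j}p_ip_j(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})\Big]\le0 .
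$$
This proves the finite case.

In general, monotone convergence lets us assume that $\nu$ is a probability measure carried by a set on which both variances are bounded. Apply the finite case conditionally to the empirical measure of $k$ independent draws from $\nu$, taken independently of $X$ and $Y$. As $k\to\infty$, both empirical integrals converge in $L^2$, so the expectations of their square roots converge. ∎
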